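# The exact minimax constant for decentralized convex optimization with non-identical sampling and stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized minimization of a convex Lipschitz objective when workers sample from different distributions and finish a random number of gradients per iteration. Adikari and Draper analysed two heuristic ways of combining these gradients under perfect consensus. We determine the smallest worst-case error that any gradient method can reach, including its leading constant. The guarantee for equal weighting involves the arithmetic mean of a random second moment, whereas the optimal constant is its harmonic mean. The gain over the guarantees for both heuristics can be arbitrarily large. The optimum is attained by weights that saturate in the batch size, together with a learned baseline. The analysis covers approximate consensus, empty batches and non-identical straggler statistics. The constant is exact whenever the permitted data heterogeneity exceeds an explicit threshold. Below that threshold we determine it within a factor $1+O(1/n)$ for $n$ workers whose batch sizes have bounded relative variance.

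## I. Introduction

In decentralized consensus optimization, $n$ workers alternate between computing gradients on their own data and averaging with their neighbours. If the computing time per iteration is fixed, slow workers do not delay the others, but the number $b_i$ of gradients finished by worker $i$ becomes random. Large batches are more accurate and deserve more weight. When the data distributions differ, however, random weights add an error of their own.

Adikari and Draper [1] studied this tension for two rules, equal weighting and weighting in proportion to $b_i$. They assumed perfect consensus and i.i.d. counts $b_i\ge1$, and left approximate consensus and empty batches open. They also asked whether there is a best way of combining the outputs.

We answer this question in the minimax sense. Let $G$ be the Lipschitz constant of the global objective, $R$ the initial distance to a minimizer, $\sigma^2$ the variance of one gradient, and $\Gamma$ the sum of the squared priors of the workers. For i.i.d. counts, the best worst-case error after $T$ iterations is

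$$
(1+o(1))\,R\sqrt{\frac CT},\qquad C=\left(\mathbb E\left[\frac1{G^2+\sigma^2\Gamma/b_1}\right]\right)^{-1}. \tag{1}
$$

An empty batch contributes zero to the expectation. Formula (1) holds for every value $D\ge(1-1/n)G^2$ of the heterogeneity bound of [1], and it does not depend on $D$. The guarantee for equal weighting has the same form with $C$ replaced by $\mathbb E[G^2+\sigma^2\Gamma/b_1]$.

Sec. II reviews earlier work and Sec. III sets out the model. Sec. IV presents the method, proves its convergence under approximate consensus (Theorem 1), and compares it with earlier guarantees. Sec. V proves the matching lower bound for all randomized methods (Theorems 2 and 3) and treats smaller $D$.

## II. Related work

The model of [1] combines the non-identical distributions of [2] with the variable minibatches of [3]. Write $b=\sum_i b_i$. It is shown in [1] that equal and proportional weighting are unbiased, with variances at most

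$$
\sigma_{\rm e}^2=\sigma^2\Gamma\,\mathbb E[1/b_1],\qquad 
\sigma_{\rm p}^2=\sigma^2\Gamma\,\mathbb E[n/b]+n^3D\,\mathbb V(b_1/b). \tag{2}
$$

The standard bound for stochastic gradient descent (SGD) on Lipschitz objectives [4] turns these into the errors $R\sqrt{(G^2+\sigma_{\rm e}^2)/T}$ and $R\sqrt{(G^2+\sigma_{\rm p}^2)/T}$. The conclusion of [1] that no optimal method exists concerns the attainment of a Cramér–Rao bound within one iteration. Our criterion is the worst-case optimization error, which is a different question.

The closest later method is Malenia SGD of Tyurin and Richtárik [5], extended to graphs in [6] and to arbitrary computation speeds in [7]. It waits at each iterate until the harmonic mean of the batch sizes reaches a threshold. For convex Lipschitz objectives, [7, Theorem H.9] guarantees error $\epsilon$ after $2G^2R^2/\epsilon^2$ such updates. That result does not need convex local losses. Ours uses their convexity, which [1] also assumes, to avoid waiting. Scaman et al. [8] treat nonsmooth problems on networks with deterministic computation times, and [9], [10] treat smooth problems. The lower bounds in these works hold up to constant or larger factors.

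The exact constant for noiseless Lipschitz minimization is known [11]. Recent sharp stochastic results concern step size schedules for smooth SGD [12], [13] and failure exponents [14]. We know of no earlier lower bound with the sharp constant for random batch sizes, even for one worker.

Several of our tools are borrowed. Weights of the form $b/(xb+v)$ are the classical random-effects weights [15], and noise-dependent step sizes appear in [16], [17]. Our baselines are control variates as in DIANA and SCAFFOLD [18], [19]. Inequality (8) below is a zero-sum variant of known bounds on the circumradius of a Minkowski sum [20]. Maxima of affine functions, random rotations and local smoothing are standard in lower bounds [21]–[23]. The main new ingredient is the recursive family of affine functions in Sec. V-A.

## III. System model

### A. Worker data distributions

There are $n\ge2$ workers. Worker $i$ samples from $Q_i$ and has prior $\gamma_i>0$, where $\sum_i\gamma_i=1$. The loss $f(w,X)$ is convex and differentiable in $w\in\mathbb R^d$, with a uniformly bounded gradient. The size of this bound does not enter our results. Put

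$$F_i(w)=\mathbb E_{X\sim Q_i}f(w,X),\qquad F=\sum_i\gamma_iF_i,\qquad \Gamma=\sum_i\gamma_i^2 .$$

Write $\mathbb V(Z)=\mathbb E\|Z-\mathbb EZ\|^2$. Given $G,R,\sigma,D>0$, a problem is *admissible* if $F$ has a minimizer $w^*$ with $\|w^*\|\le R$ and, for all $w$ and $i$,

$$
\|\nabla F(w)\|\le G,\qquad \mathbb V_{X\sim Q_i}(\nabla f(w,X))\le\sigma^2,\qquad 
\sum_j\|n\gamma_j\nabla F_j(w)-\nabla F(w)\|^2\le n^2D. \tag{3}
$$

The last condition is the heterogeneity bound of [1].

### B. Variable computations

In iteration $k=1,\dots,T$, worker $i$ chooses one point $w_i^k$. It obtains the gradients there of $b_i^k\in\{0,1,2,\dots\}$ fresh samples, and $\bar g_i^k$ denotes their average. The counts are independent across workers and iterations, and independent of the data. Each $b_i^k$ has the law of a variable $b_i$ with $\mathbb P(b_i\ge1)>0$. These laws may differ between workers and need not have finite moments.

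A *method* is any randomized measurable rule that chooses the points, and finally an output $\hat w$, from the individual gradients seen so far by all workers. It may know all counts in advance. The minimax error is

$$\mathcal E_T=\sup_d\ \inf_{\text{methods}}\ \sup_{\text{admissible problems}}\mathbb E\,[F(\hat w)-F(w^*)].$$

### C. Consensus phase

The definition of $\mathcal E_T$ allows unlimited communication. Our method uses only $m$ rounds of neighbour averaging per iteration, with a symmetric doubly stochastic matrix $P$. We assume that the operator norm

$$\beta=\|P^m-\tfrac1n\mathbf 1\mathbf 1^{\top}\|$$

is less than one. Perfect consensus replaces $P^m$ by $\frac1n\mathbf 1\mathbf 1^\top$, so that $\beta=0$. All other matrix norms and inner products are Frobenius.

Table I defines the quantities in our results. Since $H_i(x)\ge x$, we have $C(t)\ge G^2$.

**Table I. Parameters.**

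| Parameter | Definition |
|---|---|
| $v_i$ | $\gamma_i^2\sigma^2$ |
| $H_i(x)$, for $x\ge0$ | $1\big/\mathbb E[b_i/(xb_i+v_i)]$ |
| $M(t)$, for $t>0$ | $\max\{\sum_iH_i(x_i):x_i\ge0,\ \sum_ix_i=t\}$ |
| $C(t)$ | $G^2-t+M(t)$ |
| $C$ | $C(G^2)=M(G^2)$ |
| $\tau$ | $TG^2/C$ |

## IV. Saturating gradient estimator

### A. The weighting method

Fix $t>0$ and a maximizer $(x_i)$ in the definition of $M(t)$. Worker $i$ gives a batch of size $b$ the weight

$$\omega_i(b)=H_i(x_i)\,\frac{b}{x_ib+v_i}.$$

For $x_i>0$, this weight is nearly proportional to $b$ for small batches and nearly constant for large ones. The worker also keeps a baseline $c_i^k$ and forms

$$y_i^k=\omega_i(b_i^k)\,(\gamma_i\bar g_i^k-c_i^k),$$

with $y_i^k=0$ for an empty batch. Let $W_k,B_k,Y_k$ have columns $w_i^k,c_i^k,y_i^k$. Starting from $W_1=B_1=0$, the updates are

$$
W_{k+1}=(W_k-\eta nY_k)P^m,\qquad B_{k+1}=B_k+\alpha Y_k(I-P^m). \tag{4}
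$$

The baselines sum to zero at all times. Worker $j$ outputs $\hat w_j=\frac1T\sum_{k=1}^Tw_j^k$. No worker needs to observe another worker's count.

### B. Convergence analysis

We begin with three properties.

**Property 1 (weights).** Let $\phi=b_i/(xb_i+v_i)$. For $x>0$,

$$H_i'=H_i^2\,\mathbb E\phi^2,\qquad H_i''=2H_i^3\big((\mathbb E\phi^2)^2-\mathbb E\phi\;\mathbb E\phi^3\big)\le0$$

by Cauchy–Schwarz. So $H_i$ is increasing and concave. It is continuous at $0$ by monotone convergence.

At the maximizer there is a finite $\Lambda$ with $H_i'(x_i)=\Lambda$ if $x_i>0$, and $H_i'(0+)\le\Lambda$ if $x_i=0$. In the second case $\mathbb Eb_i<\infty$, since otherwise $H_i(0)=0$ and $H_i(x)/x=1/\mathbb E[x\phi]\to\infty$ as $x\downarrow0$. In both cases $H_i(x_i)>0$, and the right derivative at $x_i$ equals $\mathbb E\omega_i(b_i)^2$.

Let $V_i=v_i\mathbb E[\omega_i(b_i)^2/b_i]$, where the ratio is zero at $b_i=0$, and let $V=\sum_iV_i$. The definition of $\omega_i$ gives $x_i\mathbb E\omega_i^2+V_i=H_i(x_i)$. Therefore

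$$
\mathbb E\omega_i=1,\qquad 1\le\mathbb E\omega_i^2\le\Lambda,\qquad \Lambda t+V=M(t). \tag{5}
$$

If the counts are identically distributed, then $H_i(x)=\gamma_i^2H(x/\gamma_i^2)$ for a single concave function $H$. By Jensen's inequality $x_i=t\gamma_i^2/\Gamma$ is a maximizer, and

$$M(t)=\Big(\mathbb E\Big[\frac{b_1}{tb_1+\sigma^2\Gamma}\Big]\Big)^{-1},\qquad \omega_i(b)=M(t)\frac{b}{tb+\sigma^2\Gamma}.$$

Thus $C$ is the constant in (1). In this case the straggler law enters (4) only through scalars that can be absorbed into the step sizes.

**Property 2 (moments).** Write $g_i^k=\gamma_i\nabla F_i(w_i^k)$ and $e_k=\sum_i\|g_i^k-c_i^k\|^2$. Let $\mathbb E_k$ denote expectation given the iterations before $k$. Conditioning on the count and using (5) gives

$$\mathbb E_ky_i^k=g_i^k-c_i^k,\qquad \mathbb E_k\|y_i^k\|^2\le\Lambda\|g_i^k-c_i^k\|^2+V_i .$$

The workers are conditionally independent and the baselines sum to zero. Hence $\mathbb E_k\sum_iy_i^k=\sum_ig_i^k$, and

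$$
\mathbb E_k\|Y_k\|^2\le\Lambda e_k+V,\qquad 
\mathbb E_k\Big\|\sum_iy_i^k\Big\|^2\le\Big\|\sum_ig_i^k\Big\|^2+(\Lambda-1)e_k+V. \tag{6}
$$

**Property 3 (gradient ranges).** For arbitrary, possibly different, points $w_1,\dots,w_n$,

$$
\Big\|\sum_i\gamma_i\nabla F_i(w_i)\Big\|\le G. \tag{7}
$$

Indeed, convexity gives $F(su)\ge\sum_i\gamma_i[F_i(w_i)+\langle\nabla F_i(w_i),su-w_i\rangle]$ for every unit vector $u$. Divide by $s$ and let $s\to\infty$.

Moreover, there are vectors $c_i^*$ with $\sum_ic_i^*=0$ such that

$$
\sum_iL_i^2\le G^2,\qquad\text{where } L_i=\sup_w\|\gamma_i\nabla F_i(w)-c_i^*\|. \tag{8}
$$

To see this, let $\mathcal K$ be the product of the closures of the ranges of the maps $\gamma_i\nabla F_i$. It is compact. Let $c^*$ minimize $\max_{g\in\mathcal K}\sum_i\|g_i-c_i\|^2$ subject to $\sum_ic_i=0$. The optimality condition provides a probability law on the points of $\mathcal K$ farthest from $c^*$ whose mean $\bar g$ satisfies $\bar g_i-c_i^*=\frac1n\sum_j\bar g_j$ for all $i$. Take *independent* vectors $Z_i$ with the marginals of this law. Then

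$$\sum_iL_i^2=\sum_i\mathbb E\|Z_i-c_i^*\|^2=\sum_i\mathbb V(Z_i)+\frac1n\Big\|\sum_i\bar g_i\Big\|^2\le\mathbb E\Big\|\sum_iZ_i\Big\|^2\le G^2,$$

where the last step is (7).

**Theorem 1.** *The following hold for every admissible problem and every worker $j$.*

*(a) Put*

$$\theta=\Big(1+\frac{\sqrt D}G\Big)\sqrt{\frac2{(1-\beta)\tau}},\qquad C_\beta=C+\frac{6n\beta}{1-\beta}\,G\sqrt C,$$

*and suppose $\theta\le\frac12$. With $t=G^2$, $\alpha=\theta G^2/(2C)$ and $\eta=R/\sqrt{TC_\beta}$,*

$$\mathbb E F(\hat w_j)-F(w^*)\le(1+2\theta)\,R\sqrt{C_\beta/T}.$$

*(b) Suppose $\beta=0$ and $D\le(1-1/n)G^2$. With $t=D+G^2/n$, $\alpha=0$ and $\eta=R/\sqrt{TC(t)}$,*

$$\mathbb E F(\hat w_j)-F(w^*)\le R\sqrt{C(t)/T}.$$

Let $\beta_1$ be the value of $\beta$ for one round. Since $\beta=\beta_1^m$ and $G^2\le C$, a number $m=O(\log(n/\delta)/(1-\beta_1))$ of rounds gives $C_\beta\le(1+\delta)C$ for any $\delta\in(0,1)$. This number does not depend on $T$ or $D$.

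#### 1) Proof for approximate consensus

We first control the baselines. Let $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$ and $A=I-P^m$. On $\mathbf 1^\perp$ the eigenvalues of $A$ lie in $[1-\beta,2]$. Let $B^*$ have columns $c_i^*$, let $A^+$ be the pseudoinverse of $A$, and set

$$\Psi_k=\langle B_k-B^*,(B_k-B^*)A^+\rangle\ge0 .$$

Since $(B_k-B^*)\mathbf 1=0$, update (4) gives

$$\Psi_{k+1}\le\Psi_k+2\alpha\langle Y_k,B_k-B^*\rangle+2\alpha^2\|Y_k\|^2 .$$

Apply $2\langle g-c,c-c^*\rangle\le\|g-c^*\|^2-\|g-c\|^2$ to each column. With (6) and (8) this yields

$$
\mathbb E_k\Psi_{k+1}\le\Psi_k+\alpha(G^2-e_k)+2\alpha^2(\Lambda e_k+V). \tag{9}
$$

Let $B_0$ have columns $\gamma_i\nabla F_i(0)$. By (3) and (8),

$$\|B^*\|=\|B^*\Pi\|\le\|B_0\Pi\|+\|B^*-B_0\|\le\sqrt D+G .$$

Hence $\Psi_1\le(G+\sqrt D)^2/(1-\beta)=\alpha T\theta G^2$.

Put $\bar e=\frac1T\sum_k\mathbb Ee_k$ and $q=\max\{1,\bar e/G^2\}$. These are finite, by (6) and induction on $k$. By (5), $\Lambda\bar e+V\le qC$. Summing (9) therefore gives $q\le1+\theta+\theta q$, and so $q\le1+4\theta$. From (6) and (7),

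$$
\frac1T\sum_k\mathbb E\|Y_k\|^2\le qC,\qquad \frac1T\sum_k\mathbb E\Big\|\sum_iy_i^k\Big\|^2\le qC. \tag{10}
$$

Next we control the disagreement. By (4), $\|W_{k+1}\Pi\|\le\beta(\|W_k\Pi\|+\eta n\|Y_k\|)$. Hence

$$
\frac1T\sum_k\mathbb E\|W_k\Pi\|\le\frac{\eta n\beta}{1-\beta}\sqrt{qC}. \tag{11}
$$

Finally, the average $\bar w^k=\frac1n\sum_iw_i^k$ obeys $\bar w^{k+1}=\bar w^k-\eta\sum_iy_i^k$. Expanding $\|\bar w^{k+1}-w^*\|^2$, summing over $k$ and using (10) gives

$$\frac1T\sum_k\mathbb E\Big\langle\sum_ig_i^k,\bar w^k-w^*\Big\rangle\le\frac{R^2}{2\eta T}+\frac{\eta qC}2 .$$

The functions $\gamma_iF_i-\langle c_i^*,\cdot\rangle$ are convex, are $L_i$-Lipschitz, and sum to $F$. Consequently

$$\Big\langle\sum_ig_i^k,\bar w^k-w^*\Big\rangle\ge F(\bar w^k)-F(w^*)-2\sum_iL_i\|w_i^k-\bar w^k\|\ge F(w_j^k)-F(w^*)-3G\|W_k\Pi\|.$$

By (11) and convexity, the error of $\hat w_j$ is at most

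$$\frac{R^2}{2\eta T}+\frac{\eta qC_\beta}2=\frac{1+q}2\,R\sqrt{C_\beta/T}.$$

This proves (a). ∎

#### 2) Proof for small heterogeneity

In (b) all workers share one point and the baselines vanish. By (3), $e_k=\sum_i\|g_i^k\|^2\le D+G^2/n=t$. Then (5) and (6) give

$$\mathbb E_k\Big\|\sum_iy_i^k\Big\|^2\le G^2+(\Lambda-1)t+V=C(t).$$

The same expansion of $\|\bar w^{k+1}-w^*\|^2$ bounds the error by $R^2/(2\eta T)+\eta C(t)/2$. ∎

#### 3) Convergence rates comparison

For i.i.d. counts, the inequality between harmonic and arithmetic means gives $C\le G^2+\sigma_{\rm e}^2$. It is strict unless the counts are constant.

The gain can be large even under the assumptions of [1]. Take $\gamma_i=1/n$, $D=G^2$ and $\sigma^2=nKG^2$, and let each $b_i$ be $1$ or $K$ with equal probability. Then

$$C\le4G^2,\qquad \sigma_{\rm e}^2\ge KG^2/2,\qquad \sigma_{\rm p}^2\ge2^{-n}KG^2 .$$

For every $n$, both constants obtained from (2) exceed $C$ by a factor that is unbounded as $K\to\infty$.

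In the same example, Malenia SGD waits until the harmonic mean of the accumulated counts is at least $K$. This requires $K/n$ samples from every worker. As $K\to\infty$, the wait becomes the maximum of $n$ geometric variables, whose mean is at least $\log_2n$. Its guarantee thus uses at least $2\log_2n\cdot G^2R^2/\epsilon^2$ iterations on average. Under perfect consensus, Theorem 1 uses at most $(4+o(1))G^2R^2/\epsilon^2$ as $\epsilon\to0$.

## V. Optimality among all methods

We first treat one worker with a prescribed sequence of batch sizes. We then combine independent copies of the resulting problem.

### A. Constant observation counts

The next theorem says that a batch of size $b$ is worth at most $b/(xb+v)$, on a single problem and for all batch sizes at once. Symbols introduced in its proof are local to this subsection.

**Theorem 2.** *Let $x,v,\rho,\Phi,\zeta>0$, let $\theta\in(0,1)$, and let $T,N\ge1$ be integers. In some finite dimension there is a random one-worker problem with the following properties.*

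*Its losses are convex and differentiable with bounded gradients. Everywhere, $\|\nabla F\|^2\le x$ and the gradient variance is at most $v$. Some minimizer has norm at most $\rho$.*

*For all counts with $\sum_kb^k\le N$ and $\sum_kb^k/(xb^k+v)\le\Phi$, every method satisfies*

$$\mathbb E[F(\hat w)-\min F]\ge\rho\Big(\frac\Phi{1-\theta}+\frac2{\theta x}\Big)^{-1/2}-\zeta .$$

The loss will be a smoothed maximum with affine pieces indexed by the possible records of past observations. Put

$$r^2=(1-\theta)x,\quad s^2=(1-\theta)v,\quad \psi(b)=\frac b{r^2b+s^2},\quad \bar\kappa=\frac{\theta x}2,\quad \frac1{\varepsilon^2}=\frac\Phi{1-\theta}+\frac1{\bar\kappa}.$$

The function $\psi$ is increasing and subadditive, and

$$
\sum_k\psi(b^k)\le\varepsilon^{-2}-\bar\kappa^{-1}. \tag{12}
$$

We must show that the error is at least $\varepsilon\rho-\zeta$. Four parameters will be chosen in this order: a small $\delta\in(0,1)$, a small $\lambda>0$, a large integer $K$, and a large dimension $d$. A data sample is a uniform label $X\in[K]$.

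#### 1) Records and nodes

A *record* $J$ is a finite set of pairs $(\mu,X)$, where $\mu$ is a node and $X$ is a label. Write $J(\mu)=\{X:(\mu,X)\in J\}$, and say that $\mu$ *occurs* in $J$ if this set is nonempty. A *node* is a pair $\nu=(J_\nu,j)$ of a record and a copy index $j\in\{0,\dots,T\}$.

These notions are defined recursively. Start from $\mathcal N_0=\emptyset$ and set

$$\kappa(J)=\varepsilon^2+\sum_\mu\kappa_\mu^2\,\psi(|J(\mu)|),\qquad \kappa_\mu=\kappa(J_\mu),$$

$$\mathcal N_{k+1}=\{(J,j):J\subseteq\mathcal N_k\times[K],\ \kappa(J)\le\bar\kappa,\ 0\le j\le T\}.$$

The sets $\mathcal N_k$ are finite and increasing. Let $\mathcal N=\mathcal N_{T+1}$.

Take an orthonormal basis of a space $\mathbb R^{d_0}$ consisting of vectors $u$, $z_\nu$ and $e_{\nu,X}$, for $\nu\in\mathcal N$ and $X\in[K]$. For $A\subseteq[K]$ define

$$p_{\nu,X}=rz_\nu+se_{\nu,X},\qquad q_{\nu,A}=\frac{\sum_{X\in A}p_{\nu,X}}{r^2|A|+s^2},$$

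$$a(J)=-\varepsilon u-\sum_\mu\kappa_\mu\,q_{\mu,J(\mu)},\qquad a_\nu=a(J_\nu)+rz_\nu .$$

Vectors $p$ and $q$ belonging to different nodes are orthogonal. For a single node, direct computation gives

$$
\langle q_{\nu,A},p_{\nu,X}\rangle=1-\frac{s^2\,\mathbb 1\{X\notin A\}}{r^2|A|+s^2},\qquad 
\langle q_{\nu,A},q_{\nu,B}\rangle=\psi(|A|)\quad(A\subseteq B). \tag{13}
$$

Thus $\|a(J)\|^2=\kappa(J)$. No node occurs in its own record, so $\|a_\nu\|\le\ell_0$, where $\ell_0=\sqrt{r^2+\bar\kappa}<\sqrt x$. Also $\langle a_\nu,u\rangle=-\varepsilon$.

Call $J$ *closed* if $J_\mu\subseteq J$ for every $\mu$ occurring in $J$. For closed $J$,

$$
S(J):=\operatorname{span}\{a(J_\mu)+p_{\mu,X}:(\mu,X)\in J\}\subseteq\operatorname{span}\big(\{u\}\cup\{p_{\mu,X}:(\mu,X)\in J\}\big). \tag{14}
$$

Finally, define the penalty

$$\operatorname{pen}(J)=\frac{2(r^2(N+1)+s^2)^2}{s^2}\sum_\mu\psi(|J(\mu)|).$$

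For $|J|\le N$ it is at most a constant $P_0$ that depends only on $r,s,N$.

**Lemma 1.** *Let $J$ be closed with $|J|\le N$, and let $\tilde w\in S(J)$.*

*(i) Some $J'\subseteq J$ has $\langle a(J'),\tilde w\rangle\ge0$.*

*(ii) For every record $J''\not\subseteq J$, some $J'\subseteq J$ has*

$$\langle a(J'),\tilde w\rangle-\delta\operatorname{pen}(J')\ge\langle a(J''),\tilde w\rangle-\delta\operatorname{pen}(J'')+2\delta .$$

*Proof.* (i) For the nodes occurring in $J$, taken in their order of construction, define

$$\kappa_\mu^*=\varepsilon^2+\sum_{\mu'}\kappa^*_{\mu'}\kappa_{\mu'}\,\psi(|J_\mu(\mu')|).$$

By induction, $0\le\kappa_\mu^*\le\kappa_\mu$. Let $a^*=-\varepsilon u-\sum_\mu\kappa_\mu^*q_{\mu,J(\mu)}$. For $(\mu,X)\in J$, closedness and (13) give

$$\langle a^*,a(J_\mu)\rangle=\kappa_\mu^*,\qquad \langle a^*,p_{\mu,X}\rangle=-\kappa_\mu^* .$$

So $a^*\perp S(J)$. Form a random $J'$ by keeping all of $J(\mu)$ with probability $\kappa_\mu^*/\kappa_\mu$ and none of it otherwise. Then $\mathbb Ea(J')=a^*$, so $\mathbb E\langle a(J'),\tilde w\rangle=0$. Some realization satisfies (i).

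(ii) For each $\mu$ put $A=J''(\mu)$, $B=J(\mu)$ and

$$\pi=\frac{r^2|A\setminus B|}{r^2|A|+s^2}.$$

Let $J'(\mu)$ be $B$ with probability $\pi$, and $A\cap B$ otherwise. Note that $1-\pi=(r^2|A\cap B|+s^2)/(r^2|A|+s^2)$. By (13), the vectors $\mathbb Eq_{\mu,J'(\mu)}$ and $q_{\mu,A}$ have the same inner product with $p_{\mu,X}$ for every $X\in B$. By (14), it follows that $\mathbb E\langle a(J'),\tilde w\rangle=\langle a(J''),\tilde w\rangle$.

On the other hand,

$$\psi(|A|)-\mathbb E\psi(|J'(\mu)|)=\pi\big(r^{-2}-\psi(|B|)\big)=\frac{s^2|A\setminus B|}{(r^2|A|+s^2)(r^2|B|+s^2)}\ge0 .$$

For some $\mu$ the set $A\setminus B$ is nonempty. Since $|B|\le N$, the last fraction is then at least $s^2/(r^2(N+1)+s^2)^2$. Hence $\mathbb E\operatorname{pen}(J')\le\operatorname{pen}(J'')-2$, and some realization satisfies (ii). ∎

#### 2) The loss function

Let $U:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random linear isometry. Let $\xi_\nu$ for $\nu\in\mathcal N$, and $\xi_\infty$, be uniform on $[0,1]$, independent of each other and of $U$. Put $o_\nu=\delta(\operatorname{pen}(J_\nu)+\xi_\nu)$ and fix $\ell\in(\ell_0,\sqrt x)$. On $\mathbb R^d\times\mathbb R^{\mathcal N}$ define

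$$h_0(w,y)=\max\Big\{-\varepsilon\rho,\ \ \ell(\|w\|-\rho)-\varepsilon\rho-\delta\xi_\infty,\ \ \max_{\nu\in\mathcal N}\big(\langle Ua_\nu,w\rangle+sy_\nu-o_\nu\big)\Big\}.$$

We call these the *floor* entry, the *outer* entry and the *node* entries. Each is $L_0$-Lipschitz, where $L_0=\ell+s$. Let $h$ be the Moreau envelope

$$h(z)=\min_{z'}\Big\{h_0(z')+\frac{\|z-z'\|^2}{2\lambda}\Big\},$$

and set

$$f(w,X)=h(w,y_X(w)),\qquad y_X(w)=(\langle Ue_{\nu,X},w\rangle)_{\nu\in\mathcal N}.$$

Put $\Delta=\lambda L_0^2$, and require $4\Delta<\delta$.

The envelope is convex, has a $\lambda^{-1}$-Lipschitz gradient, and satisfies $h_0-\Delta/2\le h\le h_0$. Its gradient is a subgradient of $h_0$ at the proximal point. In particular $\|\nabla_wh\|\le\ell$ and $\|\nabla_yh\|\le s$. We need two further facts.

**(F1)** If one entry exceeds all others by more than $2\Delta$ at a point, then $\nabla h$ there equals the gradient of that entry.

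To see this, move by $-\lambda$ times that gradient. Every entry changes by at most $\Delta$, so the same entry still leads. Its gradient is unchanged: this is clear for affine entries, and for the outer entry the lead over the floor forces $\|w\|>\lambda\ell$. The new point is therefore the proximal point.

**(F2)** Let $\ell_1=(\ell-\ell_0)/2$. There is $\rho_1>0$, independent of $\delta,\lambda,K,d$, such that the outer entry is at least $(\ell_0+\ell_1)\|w\|+1$ whenever $\|w\|\ge\rho_1$. If also $s\|y\|\le\ell_1\|w\|$, it leads all other entries by at least $1>2\Delta$.

We now verify the properties of the problem. The losses are convex and differentiable. They are at least $-\varepsilon\rho$, with equality at $w^*=\rho Uu$. Their gradients are

$$\nabla f(w,X)=\nabla_wh(w,y_X(w))+\sum_\nu\partial_{y_\nu}h(w,y_X(w))\,Ue_{\nu,X}.$$

The last sum has norm at most $s$, and its values for different $X$ are orthogonal. Hence $\|\nabla f\|\le L_0$ and $\|\nabla F\|\le\ell+s/\sqrt K$.

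For the variance, note that $\mathbb E_X\|y_X(w)\|^2\le\|w\|^2/K$. Use the smoothness of $h$ when $\|w\|\le\rho_1$, and (F1), (F2) and Markov's inequality otherwise. For all $w$ this gives

$$\mathbb E_X\|\nabla_wh(w,y_X(w))-\nabla_wh(w,0)\|^2\le\frac1K\max\Big\{\frac{\rho_1^2}{\lambda^2},\frac{4\ell^2s^2}{\ell_1^2}\Big\}.$$

The standard deviation of $\nabla f(w,X)$ is thus at most $s+O(K^{-1/2})$, uniformly in $w$. Since $\ell<\sqrt x$ and $s<\sqrt v$, both required bounds hold for large $K$.

#### 3) Proof of Theorem 2

Condition on the randomness of the method and on the labels of all samples. With probability at least $1-N^2/K$ the labels are distinct, and we assume this.

*Paths.* A *path* is a sequence of at most $T$ entries, with associated records $\emptyset=J_0\subseteq J_1\subseteq\cdots$. Its $k$th entry must be *eligible*: it is the floor, the outer entry, or a node $\nu$ with $J_\nu\subseteq J_{k-1}$. If it is a node $\nu$, then $J_k$ is obtained from $J_{k-1}$ by adding the pairs $(\nu,X)$ for all labels $X$ in batch $k$. Otherwise $J_k=J_{k-1}$.

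By induction, $J_k$ is closed, $|J_k|\le N$, and $J_k\subseteq\mathcal N_k\times[K]$. An eligible node has $\kappa_\nu\le\kappa(J_{k-1})$. Subadditivity of $\psi$ therefore gives

$$\kappa(J_k)\le\kappa(J_{k-1})+\kappa(J_{k-1})^2\psi(b^k),\qquad\text{so}\qquad\frac1{\kappa(J_k)}\ge\frac1{\kappa(J_{k-1})}-\psi(b^k).$$

Since $\kappa(J_0)=\varepsilon^2$, inequality (12) implies $\kappa(J_k)\le\bar\kappa$ for all $k\le T$.

Consequently every $J'\subseteq J_k$ is the record of $T+1$ nodes. At most $T$ nodes occur in $J_k$, so at least one of these does not. We call it an *unused copy* of $J'$. At each step there are at most $Q=2^N(T+1)+2$ eligible entries, so there are at most $(T+1)Q^T$ paths.

*A good event.* Fix a path of length $k\le T$. Run the method with the answers prescribed by the path: $0$ for the floor, $\ell w/\|w\|$ for the outer entry (zero if $w=0$), and $U(a_\nu+se_{\nu,X})$ for a node $\nu$. Let $w$ be the next query, or the output if $k=T$. Let $\tilde w$ be the projection of $U^\top w$ onto $S=S(J_k)$.

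The point $w$ depends only on the restriction of $U$ to $S$, and not on the variables $\xi$. Given that restriction, $U$ maps $S^\perp$ uniformly into $(US)^\perp$. Hence

$$\mathbb E\big[\|U^\top w-\tilde w\|^2\;\big|\;U|_S\big]\le\|w\|^2d_0/d .$$

Define the *score* of node $\nu$ as $\langle a_\nu,\tilde w\rangle-o_\nu$. The scores of the floor and outer entries are their values at $w$. The *good event* is that, for every path:

- $L_0\|U^\top w-\tilde w\|\le\min\{\ell_1,\Delta/\rho_1\}\,\|w\|$;
- the scores of the entries eligible at the next step differ pairwise by more than $4\Delta$.

For a given pair of entries, the second condition fails with probability at most $8\Delta/\delta$, because of the variables $\xi$. Its total failure probability is at most $8(T+1)Q^{T+2}\Delta/\delta$. This bound does not depend on $K$ or $d$, and it is small for small $\lambda$. By Markov's inequality, the failure probability of the first condition tends to zero as $d\to\infty$. Both estimates are uniform over methods and counts.

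*On the good event, the true run follows a path.* Suppose it has done so for $k<T$ iterations. If the next batch is empty, extend the path by the floor. Otherwise let $X$ be a label in that batch. It is new, so (14) gives $e_{\nu,X}\perp S$ for every $\nu$. Hence $\|y_X(w)\|\le\|U^\top w-\tilde w\|$.

If $\|w\|\ge\rho_1$, then (F1) and (F2) show that every answer is that of the outer entry.

If $\|w\|<\rho_1$, the value of each entry at $(w,y_X(w))$ is within $\Delta$ of its score. Let $\nu$ be an ineligible node. It does not occur in the closed record $J_k$, so $z_\nu\perp S$, and its score is at most

$$\langle a(J_\nu),\tilde w\rangle-\delta\operatorname{pen}(J_\nu).$$

By Lemma 1(ii), an unused copy of some $J'\subseteq J_k$ has a score larger than this by at least $\delta>4\Delta$. So the best eligible entry leads all other entries by more than $4\Delta$ in score, and by more than $2\Delta$ in value. It is the same entry for every label in the batch. By (F1), the true answers are those prescribed by this entry. This completes the induction.

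*The output.* Now take $k=T$ and $w=\hat w$. If $\|\hat w\|\ge\rho_1$, then $h_0(\hat w,\cdot)\ge0$ by (F2).

Otherwise let $\nu$ be an unused copy of the record given by Lemma 1(i). The vector $z_\nu$ and all vectors $e_{\nu,X}$ are orthogonal to $S$. So for every $X\in[K]$, the value of entry $\nu$ at $(\hat w,y_X(\hat w))$ is at least $-\Delta-\delta(P_0+1)$.

In both cases,

$$F(\hat w)-\min F\ge\varepsilon\rho-2\Delta-\delta(P_0+1).$$

The error is nonnegative on the exceptional events. Choosing $\delta,\lambda,K,d$ in this order makes the total loss in expectation less than $\zeta$. ∎

### B. Random observation counts

**Theorem 3.** *(a) If $D\ge(1-1/n)G^2$, then for every $T$,*

$$\mathcal E_T\ge(1-4\tau^{-1/4})\,R\sqrt{C/T}.$$

*Consequently $\lim_{T\to\infty}T\mathcal E_T^2/R^2=C$, and the method (4) with perfect consensus attains this limit.*

*(b) If $D<(1-1/n)G^2$, put $t_-=nD/(n-1)$ and $t_+=D+G^2/n$. Then*

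$$C(t_-)\le\liminf_{T\to\infty}\frac{T\mathcal E_T^2}{R^2}\le\limsup_{T\to\infty}\frac{T\mathcal E_T^2}{R^2}\le C(t_+)\le\Big(1+\frac{\min\{\chi,G^2/D\}}n\Big)C(t_-).$$

*Here $\chi=\max_i\mathbb V(b_i)/(\mathbb Eb_i)^2$, read as $\infty$ if some second moment is infinite.*

*Proof of (a).* Put $\theta=\tau^{-1/4}$. We may assume $\theta<1/4$. Let $(x_i)$ be a maximizer for $M(G^2)=C$, and define

$$\tilde x_i=(1-\theta)x_i+\theta G^2H_i(x_i)/C,\qquad \tilde H_i=H_i(\tilde x_i),\qquad \rho_i=R\sqrt{H_i(x_i)/C}.$$

Then $\tilde x_i>0$, $\sum_i\tilde x_i=G^2$ and $\sum_i\rho_i^2=R^2$. Property 1 and the inequality $\Lambda G^2\le C$ give

$$(1-\theta)H_i(x_i)\le\tilde H_i\le2H_i(x_i).$$

Hence $\tau_i:=T\tilde x_i/\tilde H_i\ge\theta\tau/2=1/(2\theta^3)$.

Let $\Phi_i=(1+\theta)T/\tilde H_i$. For each worker, draw independently a loss $f_i$ from Theorem 2 with parameters $\tilde x_i,v_i,\rho_i,\Phi_i$. Split the parameter vector into blocks $w=(w_{(1)},\dots,w_{(n)})$. Worker $i$ samples pairs $(i,X)$, and the loss is

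$$f(w,(i,X))=f_i(w_{(i)},X)/\gamma_i .$$

The blocks are orthogonal. So $\|\nabla F\|\le G$, the variances are at most $\sigma^2$, and some minimizer has norm at most $R$. Orthogonality also gives

$$\sum_i\|n\gamma_i\nabla F_i-\nabla F\|^2=n(n-1)\|\nabla F\|^2\le n^2D.$$

The problem is therefore admissible.

The variables $\tilde x_ib_i^k/(\tilde x_ib_i^k+v_i)$, for $k\le T$, are independent and lie in $[0,1]$. Their sum has mean $\tau_i$. By Chebyshev's inequality,

$$\mathbb P\Big(\sum_k\frac{b_i^k}{\tilde x_ib_i^k+v_i}>\Phi_i\Big)\le\frac1{\theta^2\tau_i}\le2\theta .$$

Moreover,

$$\frac{\Phi_i}{1-\theta}+\frac2{\theta\tilde x_i}\le\frac T{\tilde H_i}\Big(\frac{1+\theta}{1-\theta}+4\theta^2\Big)\le\frac T{(1-\theta)^4H_i(x_i)} .$$

Condition on all counts. Any method induces a one-worker method on block $i$, for which the other blocks and their samples are internal randomness. The total error is the sum of the nonnegative block errors. Apply Theorem 2 to each block, and let $N\to\infty$ and $\zeta\to0$. This gives

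$$\mathcal E_T\ge(1-2\theta)(1-\theta)^2\sum_i\rho_i\sqrt{H_i(x_i)/T}\ge(1-4\theta)R\sqrt{C/T}.$$

Theorem 1(a) with $\beta=0$ gives the limit. ∎

*Proof of (b).* The upper bound is Theorem 1(b).

For the lower bound, use the construction of (a) with $G^2$ replaced by $t_-$ and $R$ by some $R_1<R$. It satisfies the heterogeneity bound and forces error $(1-o(1))R_1\sqrt{M(t_-)/T}$. Add a further block $w_{(0)}$, and add $F_0(w_{(0)})/(n\gamma_i)$ to the loss of worker $i$. This changes neither the variances nor the heterogeneity. The function $F_0$ may have Lipschitz constant $g=\sqrt{G^2-t_-}$ and a minimizer of norm $R_0=\sqrt{R^2-R_1^2}$.

For $F_0$ we use the classical construction of [21], and include the argument to keep track of the constant. Let $0<g_0<g$ and $\varepsilon=g_0/\sqrt{T+1}$. Let $z_1,\dots,z_{T+1}$ be uniformly random orthonormal vectors, and let $4\lambda g^2<\delta<1$. Take $F_0$ to be the Moreau envelope, with parameter $\lambda$, of

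$$\max\Big\{-\varepsilon R_0,\ \ g(\|w\|-R_0)-\varepsilon R_0,\ \ \max_{j\le T+1}\big(g_0\langle z_j,w\rangle-j\delta\big)\Big\}.$$

Its minimum is $-\varepsilon R_0$, attained at $-R_0\sum_jz_j/\sqrt{T+1}$. Outside a ball whose radius does not depend on the dimension, the outer entry is positive and leads by at least $1$.

Consider the run in which iteration $k$ is answered with the entries $j>k$ deleted. In this run, the $n$ queries of iteration $k$ depend on the $z_j$ only through $z_1,\dots,z_{k-1}$. The same holds for the output, with $k=T+1$. In large dimension, with probability close to one, each of these points that lies in the ball satisfies $g_0|\langle z_j,w\rangle|\le\delta/4$ for all $j\ge k$.

On this event, the deleted entries trail the maximum by at least $\delta/2>2\lambda g^2$ at every query. They do not affect the proximal point, so this run is the true run. At the output, either entry $T+1$ or the outer entry gives $F_0\ge-(T+2)\delta$. Letting $\delta\to0$ and $g_0\to g$ shows that the block forces error arbitrarily close to $gR_0/\sqrt{T+1}$.

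Add the errors and maximize over $R_0^2+R_1^2=R^2$. The total is $(1-o(1))R\sqrt{(g^2+M(t_-))/T}$, and $g^2+M(t_-)=C(t_-)$.

It remains to compare the two constants. Note that $0\le t_+-t_-\le G^2/n$. Scale a maximizer for $M(t_+)$ by $t_-/t_+$. Each $H_i$ has slope at most $1+\chi$, so

$$C(t_+)-C(t_-)\le\chi G^2/n\le\chi\,C(t_-)/n .$$

Concavity and nonnegativity of the $H_i$ also give $M(t_-)\ge(t_-/t_+)M(t_+)$. Hence

$$C(t_+)/C(t_-)\le t_+/t_-\le1+G^2/(nD).\qquad∎$$

## VI. Conclusions and future work

For convex Lipschitz losses and $D\ge(1-1/n)G^2$, there is an asymptotically minimax way of combining worker outputs. Saturating weights with zero-sum baselines reach the error $(1+o(1))R\sqrt{C/T}$, and no gradient method has a smaller leading constant. The method tolerates empty batches and unequal straggler laws. It comes within any fixed relative margin of the optimum with a number of consensus rounds per iteration that is independent of $T$ and $D$.

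Three questions remain open. First, below the threshold on $D$, Theorem 3(b) leaves a gap between the two constants. Second, we have not shown that the dependence of $C_\beta$ on $\beta$ is optimal. Third, the lower bound uses very high dimension and one query point per worker per iteration, and the exact constant may change when either condition is relaxed.
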